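# Randomized Modifications of the Interval-Newton-Method with Improved Global Convergence Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider methods which enclose the zero of a real function from exact function values and one fixed interval $[\alpha,\beta]$, $0<\alpha<\beta$, containing all its difference quotients. Let $\kappa=\beta/\alpha$. The best worst-case convergence factor of a deterministic method is $q=(1-1/\kappa)/2$, and arcsine distributed steps are known to give $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. We construct randomized methods which beat both values for every $\kappa>1$, always enclose the zero, and have asymptotic efficiency at least $1.839\ldots$ for $C^3$ functions. We also prove lower bounds for all randomized methods. For the optimal almost sure factor $\rho$, the gain $\log(q/\rho)$ has the exact order $1/\log(2\kappa)$, uniformly in $\kappa>1$, and $\rho/q\to1/2$ as $\kappa\to1$.

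*AMS subject classification:* 65G30, 65H05, 68W20.

*Key words:* Single equations, Interval-Newton-Method, randomized methods, arcsine law, lower bounds.

## 1 Introduction.

Alefeld, Potra and Völker [1] studied a form of the Interval-Newton-Method in which the derivative is enclosed only once. Suppose that $\Delta=[\alpha,\beta]$, $0<\alpha<\beta$, contains the difference quotients of $f$, and that $[x_0]$ contains the zero $x^*$. The basic step is

$$[x_{n+1}]=\Big(m_n-\frac{f(m_n)}{\Delta}\Big)\cap[x_n],\qquad n=0,1,2,\ldots. \tag{1.1}$$

All iterates contain $x^*$, whatever the points $m_n$ are. In [1] this freedom is used to reach the effectivity index $1.839\ldots$ for smooth $f$, while a safeguard limits the cost to twice that of bisection. In Example 4 of [1], where $\kappa=\beta/\alpha$ is very large, the algorithm is reported to behave much like bisection.

For deterministic methods the worst case is understood. The center of $[x_n]$ reduces the diameter by the factor

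$$q=\tfrac12(1-1/\kappa),$$

and Gal and Miranker [6] proved that this is optimal. See also Chernous'ko [4].

No choice of $m_n$ endangers the inclusion, so $m_n$ may also be drawn at random. We ask how much can be gained in this way for the worst function $f$.

The closest earlier result comes from optimization. Altschuler and Parrilo [2] analyzed gradient descent with arcsine distributed inverse step lengths for separable convex functions, a rule studied for quadratics by Kalousek [7]. In one variable their result gives the almost sure factor

$$a=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},$$

which is below $q$ exactly when $\kappa<3+2\sqrt2$. Bisection with random cuts, which uses signs only, is treated in [3], and the average over smooth random functions in [9]. We know of no earlier improvement on $q$ for large $\kappa$, and of no lower bound for general randomized methods beyond order-of-magnitude estimates.

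Let $\rho=\rho(\kappa)$ be the optimal almost sure factor per function value, as defined in Section 2. We prove that

$$\rho<\min\{q,a\}\qquad\text{for every }\kappa>1, \tag{1.2}$$

that there are absolute constants $c,C>0$ with

$$\frac{c}{\log 2\kappa}\le\log\frac q\rho\le\frac{C}{\log 2\kappa}\qquad\text{for every }\kappa>1, \tag{1.3}$$

and that

$$\lim_{\kappa\to1}\frac\rho q=\frac12,\qquad \lim_{\kappa\to1}\frac\rho a=1. \tag{1.4}$$

Thus a wide enclosure lowers the bisection factor by only $1/(2\kappa)$ for deterministic methods, but by an amount of order $1/\log\kappa$ for randomized ones. For narrow enclosures the arcsine rule is asymptotically optimal among all methods, although it is never exactly optimal.

Only function values are counted, arithmetic is exact, and $\Delta$ is never updated. The lower bounds use piecewise linear functions whose corners accumulate at the zero.

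## 2 The modification.

Let $\mathcal F$ be the set of all $f:\mathbb R\to\mathbb R$ which have a zero in $[x_0]$ and whose difference quotients $f[x,y]$ lie in $\Delta$. A function given only on $[x_0]$ is continued with slope $\alpha$, so a value outside costs one value at an endpoint.

A *method* performs (1.1), where $m_n\in\mathbb R$ is a measurable function of the earlier values and of random numbers independent of $f$. Let $d_n$ be the diameter of $[x_n]$. If the zero is hit, the method stops and all later diameters are zero. The method has the *factor* $r$ if, for every $f\in\mathcal F$,

$$\limsup_{n\to\infty} d_n^{1/n}\le r\quad\text{almost surely}.$$

We denote by $\rho$ the infimum of the factors of all methods. By affine changes of scale, $\rho$ depends only on $\kappa$.

Let $\omega_I$ be the arcsine law on an interval $I$. For $I=[-1,1]$ we write $\omega(dx)=dx/(\pi\sqrt{1-x^2})$. The Chebyshev polynomials $T_k$ satisfy, for $|z|\le1$ and $k\ge1$ (see [8]),

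$$\int\log|z-x|\,\omega(dx)=-\log2,\qquad \int T_k(x)\log|z-x|\,\omega(dx)=-\frac{T_k(z)}k. \tag{2.1}$$

The step of [2] leads from $m$ to $x=m-f(m)/\gamma$, where $\gamma$ has the law $\omega_\Delta$. The point $x$ lies in $I=m-f(m)/\Delta$, and its density relative to $\omega_I$ is $\gamma/\sqrt{\alpha\beta}\in[\kappa^{-1/2},\kappa^{1/2}]$. By (2.1), $E\log|\gamma-s|=\log((\beta-\alpha)/4)$ for $s\in\Delta$. Also $E\log\gamma=2\log((\sqrt\alpha+\sqrt\beta)/2)$. Hence $E\log|1-s/\gamma|=\log a$, and we may take $s=f[m,x^*]$.

We perturb this step. Let $\phi$ be smooth on $I$ with $\int\phi\,d\omega_I=0$. After mapping $I$ onto $[-1,1]$, write $\phi=\sum_{k\ge1}b_kT_k$ and add $\sum_k kb_kT_k$ to the relative density of $x$. The added function has mean zero and is bounded by a constant times $\|\phi\|_{C^3}$. For small $\phi$ we therefore obtain a probability law, and (2.1) gives

$$E\log\frac{|m-x^*|}{|x-x^*|}=\log\frac1a+\phi(x^*). \tag{2.2}$$

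We call this an *arcsine step with profile* $\phi$.

Our methods repeat one of three *cycles*. Each cycle starts from the current enclosure, and (1.1) is applied to every new value.

**(C1)** Evaluate $f$ at the center. Then perform $L$ pairs of arcsine steps, each step starting from the preceding point. The number $L$ and the profiles are given in the proof of Theorem 3.3.

**(C2)** (For $\kappa\ge2$.) Normalize $\alpha=1$ and the enclosure to $[-1,1]$. Let $\theta=\theta_0/\kappa$, where $\theta_0>0$ is a small absolute constant. With probability $1-\theta/8$ perform three center steps. Otherwise do the following.

1. Evaluate $f$ at $u=\pm(1-q)$, with a fair random sign.
2. If $|f(u)|<3/4$, evaluate $f$ at $u-q(1-q)\operatorname{sign}f(u)$. If not, evaluate it at $-u$.
3. Perform one center step.

**(C3)** Normalize $\alpha=1$ and the enclosure to $[0,255\ell]$. Draw $U$ uniformly from $[0,\ell]$.

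1. Bisect the bracket $[-U,256\ell-U]$ eight times according to the sign of $f$.
2. Continue to bisect until a new midpoint $m$ satisfies $0<f(m)<\ell/256$.
3. If the bracket is now $[m-h,m]$, evaluate $f$ at $m-h/3$.

Let a cycle reduce the diameter from $d$ to $d'$ with $N\ge1$ function values. We say that it has the *rate* $R>0$ if, for every $f\in\mathcal F$ and every initial enclosure, there is a random variable $Y\le\log(d/d')$ with

$$E(Y-RN)\ge0,\qquad E(Y^2+N^2)\le M, \tag{2.3}$$

where $M$ depends only on the cycle. The algorithm combines such a cycle with the iteration of order $1.839\ldots$ from [1, 10].

**ALGORITHM.** For $k=1,2,\ldots$ do:

**(A1)** Perform one cycle of rate $R$.

**(A2)** If $k$ is a square, evaluate $f$ at the endpoints and the center of the current enclosure $[x]$. Call these points $y_0,y_1,y_2$, in order of decreasing $|f|$. For $j=2,3,\ldots$ put

$$\gamma_j=\max\{\alpha/2,\ f[y_j,y_{j-1}]+f[y_j,y_{j-2}]-f[y_{j-1},y_{j-2}]\},$$

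and let $y_{j+1}$ be the projection of $y_j-f(y_j)/\gamma_j$ onto $[x]$. Leave (A2) as soon as $|f(y_{j+1})|>e^{-R}|f(y_j)|$.

## 3 Properties of the new methods.

We begin with some known facts.

**LEMMA 3.1.**

a) *The interval $[x_n]$ is the set of zeros of those functions in $\mathcal F$ which agree with $f$ at $m_0,\ldots,m_{n-1}$.*

b) *We have $d_{n+1}\le 2q|f(m_n)|/\alpha\le(\kappa-1)|m_n-x^*|$.*

c) *A center step gives $d_{n+1}\le qd_n$. For every deterministic method there is an $f\in\mathcal F$ with $d_n\ge q^nd_0$ for all $n$.*

PROOF. A point $z\in[x_0]$ lies in $[x_n]$ exactly when the data together with $(z,0)$ have all difference quotients in $\Delta$. Linear interpolation gives a), and b) is immediate from (1.1).

Let $\alpha=1$, $[x_n]=[-r,r]$ and $f(0)=hr>0$. A center step gives

$$[x_{n+1}]=[-r\min\{h,1\},\,-rh/\kappa],\qquad \frac{d_{n+1}}{qd_n}=\min\Big\{h,\frac{\kappa-h}{\kappa-1}\Big\}\le1. \tag{3.1}$$

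Conversely, answer a point $m_n\in[x_n]$ by $m_n-z$, where $z$ is the farther endpoint of $[x_n]$. This value is taken by a convex combination of two functions from a), with zeros $z$ and $m_n$. It gives $d_{n+1}\ge qd_n$. For a point outside $[x_n]$, first answer the nearer endpoint; any consistent value at $m_n$ then causes no further reduction. All answers, together with a zero in $\bigcap[x_n]$, extend to a function in $\mathcal F$. □

**THEOREM 3.2.** *Let the algorithm use a cycle of rate $R$. Then:*

a) *It has the factor $e^{-R}$.*

b) *The expected number of function values needed for $d_n<\epsilon$ is at most $(1+o(1))\log(d_0/\epsilon)/R$ as $\epsilon\to0$, uniformly on $\mathcal F$.*

c) *If $f\in\mathcal F$ is $C^3$ on $[x_0]$, then almost surely $\{d_n\}$ has R-order at least $1.839\ldots$, with one function value per step.*

PROOF. If (A2) is entered with diameter $d$, then after $i$ of its function values the diameter is at most $\kappa e^{-R(i-4)}d$, by Lemma 3.1 b). Let $K\le n+1$ be the number of cycles begun up to and including step $n$. Since (A2) has been entered at most $\sqrt K$ times,

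$$\log\frac{d_0}{d_n}\ge Rn+\sum_{k\le K}(Y_k-RN_k)-|Y_K|-(4R+\log\kappa)\sqrt K. \tag{3.2}$$

a) By (2.3) and the strong law for martingales, the sum is at least $-o(n)$ almost surely. By the Borel–Cantelli lemma, $|Y_K|=o(n)$.

b) Apply (3.2) at the last index $n$ with $d_n\ge\epsilon$, truncated at a constant. The event $K\ge k$ is decided before cycle $k$ starts. So the sum has nonnegative expectation, and $E|Y_K|\le(M\,EK)^{1/2}$. Thus $R\,En\le\log(d_0/\epsilon)+O(\sqrt{En+1})$. Now remove the truncation.

c) Put $f_j=|f(y_j)|$. The representation of $\gamma_j-f[y_j,x^*]$ by divided differences in [1, proof of Theorem 3.10] gives

$$f_{j+1}\le C_ff_j(f_j+f_{j-1}f_{j-2}).$$

Neither the maximum in $\gamma_j$ nor the projection increases the error. Since $f_j\le\beta d$, part (A2) is never left once it is entered with sufficiently small $d$. By a) this happens almost surely. The $f_j$ then decrease, so $f_j=O(f_{j-1}f_{j-2})$ and hence $f_{j+1}=O(f_jf_{j-1}f_{j-2})$. The R-order is therefore at least the positive root of $t^3=t^2+t+1$. Lemma 3.1 b) transfers it to the diameters. □

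**THEOREM 3.3.** *For every $\kappa>1$, cycle (C1) can be chosen with a rate greater than $\log(1/a)$.*

PROOF. We construct profiles $t\phi_1,t\phi_2$ for a pair of steps such that

$$\phi_1(x^*)+E\phi_2(x^*)\ge g>0, \tag{3.3}$$

where $g$ and $t>0$ depend only on $\kappa$.

Normalize $\alpha=1$, $m=0$ and $f(0)=-\kappa$, reflecting if necessary. Then $x^*\in I=[1,\kappa]$. For small $\eta>0$ choose a smooth $\chi$ with $0\le\chi\le1$ which equals $1$ on $[\kappa-\eta,\kappa]$ and vanishes outside $[\kappa-2\eta,\kappa+\eta]$. Below, $c_1,c_2,c_3>0$ depend only on $\kappa$.

Let $x$ be the first new point. We shall take $t$ so small that its density relative to $\omega_I$ lies in $[\frac12\kappa^{-1/2},2\kappa^{1/2}]$. Then $x$ falls into the middle third $I_0$ of $I$ with probability at least $c_1$, and its Lebesgue density is bounded there.

Put $\phi_2=0$ unless $x\in I_0$, $f(x)<0$, and $I'=x-f(x)/\Delta=[p,p']$ meets $[\kappa-\eta,\kappa]$. In the remaining situation $p=x+(p'-x)/\kappa$, and the length of $I'$ lies between two positive constants. Put $\phi_2=\chi-A\chi^*$, where $A$ makes the $\omega_{I'}$-mean zero and $\chi^*$ is the following translate of $\chi$.

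- If $p'\ge\kappa+3\eta$, let $\chi^*(y)=\chi(y-3\eta)$. Then $A=O(1/\eta)$ and $\chi^*(x^*)=0$.
- If $p'<\kappa+3\eta$, let $\chi^*(y)=\chi(y-p+\kappa-\eta)$. This function equals $1$ on $[p,p+\eta]$, while $\chi$ vanishes on $I'$ outside $[p'-5\eta,p']$. The arcsine density is symmetric and decreases towards the center, so $A\le5$. Moreover, $\chi^*(x^*)\ne0$ implies $|x^*-1-(1-1/\kappa)x|\le5\eta$. For fixed $x^*$ this confines $x$ to an interval of length $O(\eta)$.

If $x^*\ge\kappa-\eta$, then every $x\in I_0$ leads to one of these cases, and $\chi(x^*)=1$. Consequently

$$E\phi_2(x^*)\ge c_1\mathbf 1\{x^*\ge\kappa-\eta\}-c_2\eta.$$

The function $\psi(y)=\chi(2y-\kappa)$ vanishes for $y\le\kappa-\eta$ and equals $1$ on $[\kappa-\eta/2,\kappa]$. With $\phi_1=c_1(\int\psi\,d\omega_I-\psi)$ we obtain

$$\phi_1(x^*)+E\phi_2(x^*)\ge c_1\int\psi\,d\omega_I-c_2\eta\ge c_3\sqrt\eta-c_2\eta.$$

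Fix $\eta$ so small that the right-hand side is positive. The $C^3$ norms of all profiles are then uniformly bounded, so $t$ can be fixed. This proves (3.3).

Let $m'$ and $m''$ be the first and last points of the cycle, and put $Y=\log(|m'-x^*|/|m''-x^*|)-\log\kappa$. By Lemma 3.1 b), $Y\le\log(d/d')$. By (2.2) and (3.3),

$$EY\ge L(2\log(1/a)+tg)-\log\kappa,$$

which exceeds $(2L+1)\log(1/a)$ for large $L$. The second moments are bounded because all densities are bounded multiples of arcsine densities. □

**THEOREM 3.4.** *For $\kappa\ge2$, cycle (C2) has the rate $\log(1/q)+\theta_0/(96\kappa)$.*

PROOF. Note that $1/4\le q<1/2$. Let $z_j$ and $r_j$ be the centers and radii which center steps would produce for $f$, starting with $z_0=0$ and $r_0=1$. We bound the expected value of $\log(d/d')-3\log(1/q)$ from below, in each case through a bounded variable.

Suppose first that $r_3<(1-\theta)q^3$. The three center steps gain at least $\theta$. The other branch ends with a center step, so it loses at most $2\log4<3$. The expected gain is at least $(1-\theta/8)\theta-3\theta/8\ge\theta/2$.

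Now let $r_3\ge(1-\theta)q^3$. By (3.1), the numbers $h_j=|f(z_j)|/r_j$ satisfy $1-\theta\le h_j\le1+(\kappa-1)\theta$ for $j=0,1,2$. With $s_j=\operatorname{sign}f(z_j)$ it follows, with absolute constants, that

$$f(z_j)=s_jq^j+O(\kappa\theta),\qquad z_{j+1}=z_j-s_jq^j(1-q)+O(\theta).$$

Put $u_0=0$, $u_1=-s_0(1-q)$ and $u_2=u_1-s_1q(1-q)$. Since $f$ has Lipschitz constant $\kappa$, a sufficiently small $\theta_0$ ensures

$$0.9\,q^j\le s_jf(u_j)\le1.1\,q^j,\qquad j=0,1,2.$$

If $u=u_1$, then $|f(u)|<3/4$ and the second point is $u_2$. By Lemma 3.1 the final radius is at most $1.1q^4$. If $u=-u_1$, then $|f(u)|\ge|f(0)|\ge0.9$ and the second point is $u_1$. The final radius is then at most $1.1q^3$.

So this branch gains at least $\frac12\log2-\log1.1>\frac14$ on average, and the center steps lose nothing. The expected gain is at least $\theta/32$. Since $N=3$, the assertion follows. □

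The third cycle rests on the following observation. When a small positive value first appears, the zero tends to lie near the right end of the bracket.

**THEOREM 3.5.** *For every $\kappa>1$, cycle (C3) has the rate*

$$\log2+\frac1{20(\log_2\kappa+19)}.$$

PROOF. After $8+j$ bisections the bracket has length $\ell_j=2^{-j}\ell$. Let $t_j\ell_j$ be the distance from $x^*$ to its right end. Because of the random shift, $t_0$ is uniform on $(0,1)$, and $t_j=2t_{j-1}\bmod1$. The right end moves in step $j$ exactly when $t_{j-1}>1/2$. This event has probability $1/2$ and is independent of $t_j$. When it occurs, the previous distance was $(1+t_j)\ell_j$.

Let $J\ge1$ be the step at which bisection stops, and put

$$r=f^{-1}(\ell/256)-x^*\in[\ell/(256\kappa),\,\ell/256].$$

If the right end moves in step $j$ and $t_j<r/\ell_j\le1+t_j$, then $J=j$. Hence

$$P(t_J<\tfrac13)\ge\frac12\sum_{j\ge1}\operatorname{meas}\{t\in(0,\tfrac13):t<r/\ell_j\le1+t\}.$$

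Exactly one of the numbers $r/\ell_j$ lies in $(2/3,4/3]$; call it $s$. It contributes $\min\{1/3,4/3-s\}$ to the sum, and $s/2$ contributes $1/3$. The smaller numbers contribute $s/2-2r/\ell$ together. The total is at least $1-1/128$, so

$$P(t_J<\tfrac13)\ge\tfrac12-\tfrac1{256}.$$

The final bracket contains the enclosure. Its length is $\ell_J/3$ if $t_J<1/3$, and $2\ell_J/3$ otherwise. Let $Y$ be the logarithm of the ratio of $255\ell$ to this length. Since $N=J+9$,

$$E(Y-N\log2)\ge\log\tfrac{255}{256}+\log\tfrac34+\big(\tfrac12-\tfrac1{256}\big)\log2>\tfrac1{20}.$$

For $j\ge\lceil\log_2\kappa\rceil+8$ we have $\ell_j\le r$, so every move of the right end stops the bisection. The moves are independent fair coin tosses. Therefore $EN\le\log_2\kappa+19$, and the second moments are bounded. □

## 4 Lower bounds.

We use Yao's principle [11]: we choose $f$ at random, fix the random numbers of the method, and average over them at the end.

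Let $1>U_1>U_2>\cdots$ be the points of a Poisson process on $(0,1)$ with intensity $dt/(2t)$. Put $W=1$ on $(U_1,1]$, $W=-1$ on $(U_2,U_1]$, and so on, with $W(0)=0$. In the time variable $\log(1/t)$, this is a two-state Markov chain with jump rate $1/2$. In particular,

$$E\big[W(t)\,\big|\,W|_{[b,1]}\big]=(t/b)\,W(b),\qquad 0\le t\le b\le1. \tag{4.1}$$

Distributional identities like the next one are classical; compare [5].

**LEMMA 4.1.** *The variable $S=\int_0^1W(t)\,dt$ has the law $(1+s)\,\omega(ds)$.*

PROOF. The variable $Z=(1-S)/2$ satisfies $Z=U_1(1-Z')$, where $Z'$ is a copy of $Z$ independent of $U_1$. Iteration shows that this equation determines the law of $Z$ on $[0,1]$. Now $U_1$ has the law Beta$(\frac12,1)$, and its product with an independent Beta$(\frac32,\frac12)$ variable is Beta$(\frac12,\frac32)$. Hence $Z$ has the law Beta$(\frac12,\frac32)$, which is the assertion. □

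The next lemma will show that an exact function value reveals almost nothing about the local slope.

**LEMMA 4.2.** *Let $0<\delta\le1/64$ and $|\xi|\le3$. Let $w\in[-4,4]$ be the solution of $w=\xi-\int_{\delta|w|}^1W(t)\,dt$. Then, with an absolute constant $C_0$,*

$$E\,\big|E[W(\delta|w|)\mid w]\big|\le\varepsilon(\delta):=C_0\,\delta^{1/3}\log(1/\delta).$$

PROOF. It suffices to bound $E[\varphi(w)W(\delta|w|)]$ for measurable $\varphi$ with $|\varphi|\le1$. Put $b=\delta^{2/3}\ge4\delta$ and $\tilde w=\xi-\int_b^1W$. By (4.1),

$$\big|E[\varphi(\tilde w)W(\delta|\tilde w|)]\big|\le4\delta/b.$$

It remains to compare $w$ with $\tilde w$.

Condition on $U_2,U_3,\ldots$ and suppose that $U_2>b$. Then $W$ is fixed on $[0,b]$, and $\tilde w$ equals $2U_1$ plus a constant. With $s=\log(1/U_2)$, the variable $\log(1/U_1)$ is uniform on $(0,s)$. So $\tilde w$ has a density $p$ of total variation $e^s/s$.

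We have $\tilde w=\Phi(w)$, where

$$\Phi(y)=y+\int_{\min\{\delta|y|,b\}}^bW(t)\,dt,\qquad |\Phi(y)-y|\le b,\qquad|\Phi'-1|\le\delta.$$

Thus $w$ has the density $p(\Phi)\Phi'$, and

$$\|p(\Phi)\Phi'-p\|_1\le\frac{\delta}{1-\delta}+2b\,\frac{e^s}{s}.$$

Under the conditioning, $\varphi(y)W(\delta|y|)$ is a fixed function on $[-4,4]$, bounded by $1$. The variable $s$ has the density $\frac14se^{-s/2}$. Hence replacing $\tilde w$ by $w$ changes the expectation by at most

$$2\delta+\int_0^{\log(1/b)}\frac b2e^{s/2}\,ds+2P(U_2\le b)\le2\delta+\big(3+\log(1/b)\big)\sqrt b.\qquad\square$$

**THEOREM 4.3.** *Let $\delta=(\kappa-1)/(\kappa+1)$. Then $\rho\ge q/(2e)$ for every $\kappa>1$. If $\delta\le1/64$, then also*

$$\rho\ge\frac q2\,e^{-\varepsilon(\delta)}.$$

PROOF. Normalize $1/\beta=1-\delta$, $1/\alpha=1+\delta$ and $[x_0]=[-\delta,\delta]$. Then $q=\delta/(1+\delta)$. Put $\Gamma(t)=\delta\int_t^1W$ for $0\le t\le1$, and $\Gamma(t)=0$ for $t>1$. Define $f$ through its inverse,

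$$f^{-1}(v)=v+\Gamma(|v|).$$

Then $f\in\mathcal F$ and $x^*=\Gamma(0)$.

For a deterministic method put $v_n=f(m_n)$, $V_0=1$ and $V_{n+1}=\min\{V_n,|v_n|\}$. We have $|v_n|\ge t$ exactly when $|m_n-\Gamma(t)|\ge t$. It follows by induction that $V_n$ is a stopping time for $W$, run in the direction of decreasing $t$. It also follows that $v_0,\ldots,v_{n-1}$ are measurable with respect to the $\sigma$-algebra $\mathcal H_n$ at this stopping time. The estimate (4.3) below shows inductively that $V_n>0$ almost surely.

Let $\mathcal G_0$ be trivial, and let $\mathcal G_n\subseteq\mathcal H_n$ be generated by $\mathcal H_{n-1}$ and $v_{n-1}$. Define

$$m_n=\Gamma(V_n)+\delta V_n\xi_n,\qquad x^*=\Gamma(V_n)+\delta V_nS_n,\qquad\mu_n=E[W(V_n)\mid\mathcal G_n].$$

Since $\Gamma(|v_i|)=m_i-v_i$, the variable $\xi_n$ is $\mathcal G_n$-measurable. By the strong Markov property, given $\mathcal H_n$, the process $t\mapsto W(V_n)W(V_nt)$ is a copy of $W$. By Lemma 4.1, the conditional law of $S_n$ given $\mathcal G_n$ is therefore $(1+\mu_ns)\,\omega(ds)$.

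From $|m_n-x^*|\le(1+\delta)|v_n|$ we get

$$V_{n+1}/V_n\ge\min\{1,\,q|\xi_n-S_n|\}\ge q|\bar\xi_n-S_n|, \tag{4.2}$$

where $\bar\xi_n$ is the projection of $\xi_n$ onto $[-1,1]$. Put $X_n=\log(V_n/V_{n+1})$. By (2.1),

$$E[X_n\mid\mathcal G_n]\le\log(2/q)+\mu_n\bar\xi_n\le\log(2/q)+|\mu_n|. \tag{4.3}$$

Hence

$$E\log(1/V_n)\le nR+1 \tag{4.4}$$

holds with $R=\log(2/q)+1$, for every $\kappa$.

Now let $\delta\le1/64$. We distinguish two cases.

- If $|\xi_n|>3$, then (4.2) gives $X_n\le\log(1/(2q))$. So $X_n+|\mu_{n+1}|\le\log(2/q)$.
- If $|\xi_n|\le3$, then $|v_n|<V_n$. The variable $w=W(V_n)v_n/(\delta V_n)$ solves the equation of Lemma 4.2 for the copy of $W$, with $\xi=W(V_n)\xi_n$. So $E[\,|\mu_{n+1}|\mid\mathcal H_n]\le\varepsilon(\delta)$.

Using (4.3) in the second case, we obtain

$$E\big(X_n+|\mu_{n+1}|-|\mu_n|\big)\le\log(2/q)+\varepsilon(\delta).$$

Summation gives (4.4) with $R=\log(2/q)+\varepsilon(\delta)$.

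Finally, apply (4.4) to the method which follows the given one for $n$ steps and then chooses the center of $[x_n]$. For this choice

$$d_n\ge|m_n-x^*|\ge(1-\delta)V_{n+1}.$$

Thus $E\log d_n\ge-nR-O(1)$, also after averaging over the random numbers. Since $d_n\le d_0$, Fatou's lemma yields $E\limsup n^{-1}\log d_n\ge-R$. No method can therefore have a factor below $e^{-R}$. □

**THEOREM 4.4.** *For $\kappa\ge32$,*

$$\rho\ge\tfrac12\cdot2^{-3/(\lfloor\log_2\kappa\rfloor-4)}.$$

PROOF. Let $\alpha=1$, $b=\lfloor\log_2\kappa\rfloor-2$ and $B=2^b$. We construct intervals $J_k=[p_k,p_k']$ of length $\ell_k=(2B)^{-k}$, starting from $J_0=[x_0]=[0,1]$. Divide $J_k$ into $B$ equal cells and choose one cell $Q_k$ uniformly, with independent choices for different $k$. Let $J_{k+1}$ be the middle half of $Q_k$.

On $J_k$ put $f(x)=x-p_k'$ to the left of $Q_k$ and $f(x)=x-p_k$ to the right of it. For $k=0$ use these formulas outside $J_0$ as well. Then $f(p_k)=-\ell_k$ and $f(p_k')=\ell_k$. Interpolate linearly on the two outer quarters of $Q_k$. The slopes there lie in $[2,4B]$, and $4B\le\kappa$. Hence $f\in\mathcal F$, with its zero in $\bigcap J_k$.

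For a deterministic method let $\tau_k$ be the least $n$ such that $m_n$ is an interior point of $Q_k$, and let $\tau_{-1}=0$. Condition on $Q_0,\ldots,Q_{k-1}$. This fixes $\tau_{k-1}$ and all points up to that index. A further point which misses the interior of $Q_k$ has at most two possible values. After $j$ such misses there are at most $2^j$ possibilities for the next point. So, if $\tau_{k-1}<\infty$,

$$P(\tau_k-\tau_{k-1}=j\mid Q_0,\ldots,Q_{k-1})\le2^j/B.$$

The conditional expectation of $\min\{\tau_k-\tau_{k-1},b\}$ is therefore at least

$$\sum_{j=1}^b(1-2^j/B)>b-2.$$

The strong law for bounded martingale differences gives $\liminf\tau_k/k\ge b-2$ almost surely. This is trivially true if some $\tau_k$ is infinite.

If $n\le\tau_k$, the first $n$ values are consistent with every choice of $Q_{k+1}$. By Lemma 3.1 a), $d_n\ge(1-2/B)\ell_{k+1}$. Hence almost surely

$$\liminf d_n^{1/n}\ge(2B)^{-1/(b-2)}=2^{-1-3/(b-2)}.\qquad\square$$

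**COROLLARY 4.5.** *The relations (1.2), (1.3) and (1.4) hold.*

PROOF. Theorems 3.2 and 3.3 give $\rho<a$. For $\kappa\le2$ this implies

$$\frac q\rho>\frac{(\sqrt\kappa+1)^2}{2\kappa}>1.4.$$

For $\kappa\ge2$, Theorem 3.4 gives $\log(q/\rho)\ge\theta_0/(96\kappa)$. This proves (1.2). For $\kappa\ge2^{11}$, Theorem 3.5 gives

$$\log\frac q\rho\ge\frac1{20(\log_2\kappa+19)}-\frac1{\kappa-1}\ge\frac1{40(\log_2\kappa+19)}.$$

These three estimates prove the left half of (1.3). The right half follows from Theorem 4.3 for $\kappa<32$ and from Theorem 4.4 for $\kappa\ge32$. Finally, $a/q\to1/2$ and $\varepsilon(\delta)\to0$ as $\kappa\to1$, so Theorem 4.3 and $\rho<a$ give (1.4). □

**REMARK 4.1.** By Theorem 3.2 c), the lower bounds cannot hold for a fixed $C^3$ function. The upper bounds hold for every function in $\mathcal F$, and the cost bound of Theorem 3.2 b) does not involve higher derivatives.

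## 5 Examples.

The following values are computed from the bounds above. They are not floating point experiments.

*A narrow enclosure.* Let $g$ be a real contraction with Lipschitz constant $\delta$, and let $f(x)=x-g(x)$. Then $\Delta=[1-\delta,1+\delta]$. The deterministic optimum is $\delta/(1+\delta)$. By (1.4), the randomized optimum is $(1+o(1))\,\delta/2$ as $\delta\to0$.

*A wide enclosure.* In Example 4 of [1] with parameter $20$, the range of the derivative on $[0,1]$ is $[42e^{-20},\,40+2e^{-20}]$, so $\kappa\approx4.6\cdot10^8$. For the class $\mathcal F$ with this $\Delta$ we have $\frac12-q\approx1.1\cdot10^{-9}$, whereas Theorems 3.5 and 4.4 give

$$5\cdot10^{-4}<\tfrac12-\rho<4.2\cdot10^{-2}.$$

The guaranteed improvement over bisection is small in absolute terms, but it exceeds the deterministic one by more than five orders of magnitude.

We have not optimized the constants. The exact value of $\rho(\kappa)$ remains open for every fixed $\kappa>1$.
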